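\documentclass[conference]{IEEEtran}
\usepackage[margin=0.75in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\INR}{\mathrm{INR}}
\title{A Short Proof of the Truong--Yamamoto Rate for Two-User Symmetric Gaussian Interference Channels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the symmetric rate that Truong and Yamamoto obtained for the two-user symmetric Gaussian interference channel with independent noises and noiseless feedback from each receiver to its own transmitter. The original proof uses a specially designed first step to steer the input covariance exactly to a steady state. We show that the steady state is needed only as an upper bound: a code with constant coefficients that starts below it in the semidefinite order remains below it. This one inequality gives both the power constraint and the error bound, at every time and for every pair of messages. The rest of the proof is a $2\times2$ matrix computation.
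\end{abstract}

\begin{IEEEkeywords}
Gaussian Interference Channel, Feedback, Linear Codes, Lyapunov Equation.
\end{IEEEkeywords}

\section{Introduction}
For general channel gains, the feedback capacity of the Gaussian interference channel is known only approximately. Kramer \cite{Kramer} constructed linear codes for this channel, in the tradition of Schalkwijk and Kailath \cite{SK} and Ozarow \cite{Ozarow}. Suh and Tse \cite{ST} determined the two-user symmetric capacity to within 1 bit/s/Hz. Truong and Yamamoto \cite[Theorem 1]{TY} then enlarged the choice of parameters in Kramer's code, and obtained a symmetric rate given by a maximum over the correlation $\rho$ of the two inputs.

Their proof solves the steady-state equations of a time-varying code and then performs three further tasks. First, since the messages are independent, it designs an initial step that produces exactly the correlation $\rho$. This requires a second quadratic equation and four cases, depending on $\rho$ and the cross gain. Second, it analyzes an interval decoder based on posterior matching \cite{SF}. Third, it cites a reduction from uniformly distributed message points to finite message sets. Their later paper \cite{TYM} treats $M$ users by following the eigenvalues of the input covariance in a Hadamard basis. It retains the time-varying code, the decoder and the reduction.

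Linear feedback codes with constant coefficients come from the control-theoretic approach of Elia \cite{Elia}; interference channels were studied from this viewpoint there and in \cite{WVA}. The analysis closest to ours is that of Ardestanizadeh, Minero and Franceschetti \cite{AMF} for the broadcast channel (see \cite{AF} for the multiple access channel). It obtains a stable closed loop from a Riccati equation, shows that the covariance converges to the solution of a Lyapunov equation, and converts a mean square error exponent into a rate.

In this paper, we prove the Truong--Yamamoto theorem without making the covariance reach the steady state or showing that it converges. We send the messages with a small amplitude, so that the second-moment matrix of the inputs starts below the steady state. It then stays below, whichever messages were sent. This removes the initial step and its cases, and no stability argument takes their place. The error analysis becomes one use of Markov's inequality, and finite message sets are covered by choosing equally spaced points.

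The rate formula, the form of the update and the steady-state equations are those of \cite{TY}. The alternation of signs goes back to \cite{Ozarow} and \cite{Kramer}, and the linear estimate in our decoder is the usual one for constant-coefficient codes \cite{Elia}, \cite{AMF}. It is also a standard fact that a Lyapunov recursion preserves the semidefinite order. Our contribution is to use this fact, for each fixed message pair, in place of the three tasks above.

\section{Channel Model}
Fix a power $P>0$ and a real cross gain $a\ne0$, and put $\SNR=P$ and $\INR=a^2P$. At time $n$, the column vector $\bX_n=(X_n^{(1)},X_n^{(2)})^T$ of the two inputs produces the outputs
\begin{equation}\label{eq:channel}
\bY_n=H\bX_n+\bZ_n,\qquad H=\begin{pmatrix}1&a\\a&1\end{pmatrix}.
\end{equation}
The noise vectors $\bZ_n\sim\mathcal N(0,I)$ are independent of each other and of the messages. In particular the two receivers have independent noises, as in the moment computations of \cite{TY}. Negating the input and the output of user 2 replaces $a$ by $-a$, so we assume $a>0$ in the coding scheme and in all proofs.

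We use the definitions of \cite{TY}. The message points $\Theta_1,\Theta_2$ are independent and uniform on $(0,1)$. For $m\in\{1,2\}$, the input $X_n^{(m)}$ is a function of $\Theta_m$ and $Y_1^{(m)},\dots,Y_{n-1}^{(m)}$. From its first $n$ outputs, receiver $m$ forms an open interval $\Delta_n^{(m)}\subseteq(0,1)$. A symmetric rate $R\ge0$ is \emph{achievable} if some such scheme satisfies, for both $m$,
\[
\mathbb P\big(|\Delta_n^{(m)}|>2^{-nR}\big)\to0,\qquad
\mathbb P\big(\Theta_m\notin\Delta_n^{(m)}\big)\to0,
\]
together with the power constraint
\begin{equation}\label{eq:power}
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\E\big[(X_k^{(m)})^2\big]\le P.
\end{equation}
The supremum of these rates is the symmetric capacity $C_{sym}$.

\emph{Notations:} Logarithms have base 2. We write $\bT=(\Theta_1,\Theta_2)^T$ and $J=\mathrm{diag}(1,-1)$. For symmetric matrices, $U\preceq V$ means that $V-U$ is positive semidefinite.

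\section{A Coding Scheme with Constant Coefficients}
The scheme has three parameters $\rho\in[0,1)$, $b\in\mathbb R$ and $\beta>0$. Put $c=\sqrt{P(1-\rho)/2}$.

\subsection{Encoding}
\begin{itemize}
\item At time 1, the transmitters send $\bX_1=c\,\bT$.
\item At time $n+1$, they send
\begin{equation}\label{eq:enc}
\bX_{n+1}=\beta^{-1}J(\bX_n-b\bY_n).
\end{equation}
\end{itemize}
Since $J$ is diagonal, each transmitter uses only its own message and its own feedback.

\subsection{Decoding}
Write \eqref{eq:enc} as $\bX_n=b\bY_n+\beta J\bX_{n+1}$ and iterate to get
\begin{equation}\label{eq:dec}
\bT=\frac bc\sum_{k=1}^n(\beta J)^{k-1}\bY_k+\frac1c(\beta J)^n\bX_{n+1}.
\end{equation}
\begin{itemize}
\item Receiver $m$ estimates $\Theta_m$ by the $m$th coordinate of the first term, which involves only its own outputs. The estimation error has absolute value $\beta^n|X_{n+1}^{(m)}|/c$.
\item It takes the open interval of length $2^{-nR}$ centered at the estimate, and lets $\Delta_n^{(m)}$ be its intersection with $(0,1)$. An empty intersection counts as an error.
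\end{itemize}

\section{The Achievable Symmetric Rate}
Substituting \eqref{eq:channel} into \eqref{eq:enc} gives $\bX_{n+1}=F\bX_n-(b/\beta)J\bZ_n$, where $F=\beta^{-1}J(I-bH)$. Set
\[
Q=\frac{b^2}{\beta^2}I,\qquad K=P\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}.
\]

{\bf Lemma 1:} Suppose that
\begin{equation}\label{eq:lyap}
K=FKF^T+Q.
\end{equation}
Then, for every fixed message pair and all $n$ and $m$, we have $\E[(X_n^{(m)})^2]\le P$ and
\begin{equation}\label{eq:err}
\mathbb P\big(\Theta_m\notin\Delta_n^{(m)}\big)\le\frac{8}{1-\rho}\,(2^R\beta)^{2n}.
\end{equation}
Hence every rate $R<\log(1/\beta)$ is achievable.

\begin{IEEEproof}
Fix $\bT\in(0,1)^2$ and let $K_n=\E[\bX_n\bX_n^T]$. Initially,
\[
K_1=c^2\bT\bT^T\preceq2c^2I=P(1-\rho)I\preceq K.
\]
The noise $\bZ_n$ has mean zero and is independent of $\bX_n$, so $K_{n+1}=FK_nF^T+Q$. Subtracting this from \eqref{eq:lyap} gives
\[
K-K_{n+1}=F(K-K_n)F^T.
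\]
By induction $K_n\preceq K$ for all $n$, and the diagonal entries give the power bound. By \eqref{eq:dec}, an error requires $|X_{n+1}^{(m)}|\ge(c/2)(2^R\beta)^{-n}$. Markov's inequality for $(X_{n+1}^{(m)})^2$ now gives \eqref{eq:err}, since $4P/c^2=8/(1-\rho)$.
\end{IEEEproof}

The lemma also gives ordinary block codes. Assign $N=\lfloor2^{nR}\rfloor$ messages to the points $(i-\frac12)/N$, $1\le i\le N$. A decoded interval contains at most one of these points, so \eqref{eq:err} bounds the maximal error probability at each receiver.

\smallskip
{\bf Theorem 1} (Truong and Yamamoto \cite{TY}){\bf:} For the channel \eqref{eq:channel} with $P>0$ and $a\neq0$, every symmetric rate below
\[
R_{sym}=\frac12\max_{\rho\in[0,\rho_0],\ b\in\{b_1^*,b_2^*\}}\log\frac PD
\]
bits per channel use is achievable, and so $C_{sym}\ge R_{sym}$. Here
\begin{align*}
D&=P-2bP(1+|a|\rho)\\
&\qquad+b^2(1+P+a^2P+2|a|P\rho),\\
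\rho_0&=\sqrt{\frac{a^2P^2+P-\sqrt{P(2a^2P^2+P)}}{a^2P^2}}\in(0,1),
\end{align*}
and $b_{1,2}^*=\big(B\pm\sqrt{f(\rho)}\big)/A$, where
\begin{align*}
A&=2|a|P+2P\rho+2a^2P\rho+\rho+2|a|P\rho^2,\\
B&=2P\rho+|a|P+|a|P\rho^2,\\
f(\rho)&=a^2P^2(1-\rho^2)^2-2P\rho^2.
\end{align*}

\begin{IEEEproof}
We check \eqref{eq:lyap}. For any $\rho\in[0,1)$ and $b\in\mathbb R$, its right side equals $\beta^{-2}JGJ$, where
\[
G=(I-bH)K(I-bH)+b^2I.
\]
With $s=1+a\rho$ and $t=a+\rho$, multiplying out gives
\[
G=\begin{pmatrix}D&L\\L&D\end{pmatrix},\qquad
JGJ=\begin{pmatrix}D&-L\\-L&D\end{pmatrix},
\]
where
\begin{align*}
D&=P-2bPs+b^2P(s+at)+b^2,\\
L&=P\rho-2bPt+b^2P(t+as).
\end{align*}
This is the $D$ of the statement. It is positive, because $G\succeq b^2I$, and $D=P$ when $b=0$. Choose $\beta=\sqrt{D/P}$. Then the diagonal entries in \eqref{eq:lyap} agree, and the off-diagonal entries agree exactly when $L+\rho D=0$. Since $A=\rho+2Pst>0$ and $B=P(t+\rho s)$, we have
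\begin{equation}\label{eq:quad}
L+\rho D=Ab^2-2Bb+2P\rho,
\end{equation}
and
\[
B^2-2P\rho A=P^2(t-\rho s)^2-2P\rho^2=f(\rho).
\]
Thus the roots of \eqref{eq:quad} are $b_1^*$ and $b_2^*$.

On $[0,1]$ the function $f$ decreases strictly from $a^2P^2$ to $-2P$. Solving for $\rho^2$ shows that its zero there is $\rho_0$. Hence $0<\rho_0<1$, and the roots are real exactly when $\rho\le\rho_0$. So Lemma 1 applies to every pair $(\rho,b)$ in the maximum, with $\log(1/\beta)=\frac12\log(P/D)$. The maximum is attained by continuity, and it is nonnegative because $(\rho,b)=(0,0)$ is one of the pairs.
\end{IEEEproof}

\emph{Remark 1:} The arguments of \cite[Lemma 2]{TY} and \cite[Theorem 1]{TYM} also treat the rates $R<R_{sym}$. A small change achieves $R=R_{sym}$ itself. This is trivial if $R_{sym}=0$. Otherwise a maximizing pair has $b\ne0$, so $FKF^T=K-Q\preceq qK$ for some $q\in(0,1)$. Multiply the right side of \eqref{eq:enc} by $\sqrt{1+1/n}$. Then $K_{n+1}=(1+1/n)(FK_nF^T+Q)$, and induction gives $K_n\preceq(1+\epsilon_n)K$ with
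\[
\epsilon_1=0,\qquad\epsilon_{n+1}=(1+1/n)\,q\,\epsilon_n+1/n.
\]
Since $q<1$, we have $\epsilon_n\to0$, and \eqref{eq:power} follows. Identity \eqref{eq:dec} now holds with $\bY_k/\sqrt k$ and $\bX_{n+1}/\sqrt{n+1}$ in place of $\bY_k$ and $\bX_{n+1}$. At $2^R\beta=1$, Markov's inequality therefore bounds the error probability of the corresponding decoder by
\[
\frac{8(1+\epsilon_{n+1})}{(1-\rho)(n+1)}\to0.
\]

\emph{Remark 2:} For $R<\log(1/\beta)$, the code of Lemma 1 retains the doubly exponential error decay of \cite{TY}. Given the messages, $X_{n+1}^{(m)}$ is distributed as $\mu+\sigma W$, with $W\sim\mathcal N(0,1)$ and $\mu^2+\sigma^2\le P$. An error therefore requires $1+|W|\ge\tau_n$, where $\tau_n=\sqrt{(1-\rho)/8}\,(2^R\beta)^{-n}$. Once $\tau_n\ge1$, this has probability at most $2e^{-(\tau_n-1)^2/2}$.

\smallskip
The matrix form also gives a quick route to the behavior at high SNR.

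{\bf Corollary 1:} For all $P>0$ and $a\ne0$,
\begin{equation}\label{eq:explicit}
R_{sym}\ge\frac12\log\frac{2\big(\sqrt{\SNR}+\sqrt{\INR}\big)^2}{1+\sqrt{1+8\,\INR}}.
\end{equation}
Consequently, if $\INR=\SNR^\alpha$ with $\alpha\ge0$ fixed, then
\[
\liminf_{\SNR\to\infty}\frac{R_{sym}}{\frac12\log\SNR}\ge\max\Big\{1-\frac\alpha2,\ \frac\alpha2\Big\}.
\]

\begin{IEEEproof}
Take $b=1/(1+a)$, so that
\[
I-bH=ab\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
Let $w>0$ solve $w(1+w)=2a^2P$, and put $\rho=w/(1+w)$. Then $2a^2P(1-\rho)=w$, so the entries of $G$ are $D=b^2(1+w)$ and $L=-b^2w=-\rho D$. Thus $b$ is a real root of \eqref{eq:quad}, and $(\rho,b)$ is one of the pairs in Theorem 1. Now $P/D=P(1+a)^2/(1+w)$ and $2(1+w)=1+\sqrt{1+8a^2P}$, which proves \eqref{eq:explicit}. The fraction in \eqref{eq:explicit} has order $\SNR^{\max\{1,\alpha\}-\alpha/2}$, and the second claim follows.
\end{IEEEproof}

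The value $\max\{1-\alpha/2,\alpha/2\}$ is the optimal number of generalized degrees of freedom found by Suh and Tse \cite{ST}. That codes of this type attain it is due to \cite{TY} for $\alpha>1$, and to \cite{TYM} for weak interference as well.

\section{Numerical Evaluation}
The following instance can be checked by hand. Let $a=P=1$ and $\rho=1/2$. Then \eqref{eq:quad} is $5b^2-\frac92b+1$, with roots $1/2$ and $2/5$. The root $b=2/5$ gives $D=11/25$ and $L=-11/50$, and the code is
\[
\bX_1=\tfrac12\bT,\qquad\bX_{n+1}=\tfrac1{\sqrt{11}}\,J(5\bX_n-2\bY_n).
\]
Each input has second moment at most 1 at every time, and every rate below $\frac12\log\frac{25}{11}\approx0.592$ bits per channel use is achieved. The other root is the choice made in Corollary 1 and gives the rate $1/2$.

\section{Conclusion}
On the two-user symmetric channel with independent noises, every rate below the Truong--Yamamoto rate is achieved by a linear code with constant coefficients. The steady-state covariance serves only as an upper bound on the second moments of the inputs. Because this bound holds for each message pair, it controls the power and the maximal error probability together.

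\end{document}
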